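# Extremum Seeking for MISO Hammerstein Systems with Stochastic Dithers: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao and Tan state that their extremum seeking control (ESC) algorithm for multi-input single-output (MISO) Hammerstein systems converges almost surely to the stationary set of the steady-state cost. We show that this theorem is false as stated. The algorithm weights the objectives by the first Markov parameter $CB$ rather than by the steady-state gain $G$. We give a short, self-contained proof of a corrected theorem, which keeps their assumptions on the cost, the Lyapunov function, the reset point and the noise. For dither amplitudes of order $k^{-\alpha}$ with $0<\alpha<\min\{1/2,1/(1+\mu)\}$, where $\mu$ is the growth exponent of the cost, their conclusion holds when $CB$ is a positive multiple of $G$. For every other stable plant with $G\ne0$ it fails for some admissible cost, and the bound $\alpha<1/2$ cannot be dropped. With the same assumptions and range of $\alpha$, the proof yields their conclusion for every stable plant if the inputs are held for times that tend to infinity, however slowly.

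*Keywords:* Extremum seeking control; Hammerstein systems; stochastic approximation; expanding truncations.

## 1. Introduction

Extremum seeking control (ESC) tunes the input of an unknown plant by perturbing it and correlating the perturbation with the measured output. The perturbation, or dither, may be periodic [2] or random [3, 4]. For a dynamic plant, the analysis must determine whether this correlation measures the gradient of the steady-state cost.

Chen, Gao and Tan [1] study this question for MISO Hammerstein systems with nonconvex costs. They combine independent dithers with the stochastic approximation algorithm with expanding truncations (SAAWET) of Chen and Zhu [5]. Their main result [1, Theorem 1] asserts almost sure convergence to the stationary set of the steady-state cost. Its proof splits the gradient error into three terms and invokes the general SAAWET theorem [6, Theorem 2.2.1].

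That result cannot be proved at its stated strength, because it is false. Section 5.1 gives a noise-free example with quadratic objectives that meets all its hypotheses. The only stationary point is $4$, yet the estimates converge almost surely to $3$. We therefore prove a corrected theorem and show that the corrections are needed. We know of no earlier correction or alternative proof.

The contributions are as follows. In items (1) and (3), the dither exponent satisfies $0<\alpha<\min\{1/2,1/(1+\mu)\}$.

1. We prove the conclusion of [1, Theorem 1], under its other hypotheses and for the unchanged algorithm, when $CB$ is a positive multiple of $G$. One argument covers spherical and Gaussian dithers. It uses no stochastic approximation theorem and no lemma of [1]. Its only tools beyond calculus and elementary inequalities are the Borel–Cantelli lemma, dominated convergence, Fatou's lemma and the convergence of $L^2$-bounded martingales.
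2. We show that the conclusion fails for some admissible cost on every other stable plant with $G\neq0$. It can also fail for $\alpha\ge1/2$, which [1] permits when $\mu<1$.
3. The same proof gives the conclusion for every stable plant if the $k$th input is held for $L_k\to\infty$ sampling periods.

Several ideas come from earlier work. The level-crossing argument is a condensed form of Chen's proof of [6, Theorem 2.2.1]. Lelong [7] gave a self-contained SAAWET proof with localized martingales, for a unique root and a quadratic Lyapunov function. The a priori state bound, and its balance against the step size, come from [1], which draws on [10]. Holding the input is the waiting-time device of Teel and Popović [8], which Khong et al. [9] combined with stochastic approximation. Our simplification is to localize the *input of the linear block* and take one conditional expectation. This removes the whole plant memory from the drift, so no estimate of the distance from steady state is needed.

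Sections 2 and 3 describe the problem and the algorithm. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes. The noise estimates are proved in Appendix A.

## 2. Problem Formulation

### 2.1. *MISO Hammerstein systems*

The plant is

$$x_k=Ax_{k-1}+BJ(u_{k-1}),\qquad y_k=Cx_k,\qquad z_k=y_k+e_k, \tag{1}$$

where $J:\mathbb R^m\to\mathbb R^l$ is the vector of objectives, $z_k\in\mathbb R$ is the measurement and $e_k$ is the noise. The steady-state gain, the steady-state cost and its stationary set are

$$G=C(I-A)^{-1}B,\qquad Q=GJ,\qquad U^*=\{u:\nabla Q(u)=0\}.$$

We write $d(u,U)$ for the distance from $u$ to a set $U$. The following assumptions are those of [1].

**Assumption 1.** The map $J$ is $C^1$, and $\|J(u)\|=O(\|u\|^\mu)$ as $\|u\|\to\infty$ for some $\mu>0$.

**Assumption 2.** The spectral radius of $A$ is less than one.

**Assumption 3.** The cost $Q$ attains its minimum. There is a $C^1$ function $V:\mathbb R^m\to\mathbb R$ such that $V(U^*)$ is nowhere dense and

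$$\inf_{\delta\le d(u,U^*)\le\Delta}\nabla V(u)^\top\nabla Q(u)>0\qquad\text{whenever }0<\delta<\Delta .$$

### 2.2. *The control objective*

The aim is to compute from the measurements a sequence $\hat u_k$ such that

$$\lim_{k\to\infty}d(\hat u_k,U^*)=0\quad\text{a.s.} \tag{2}$$

## 3. ESC Using Random Perturbations

### 3.1. *The algorithm with expanding truncations*

Fix a reset point $u^0$ and truncation bounds $M_k$. Starting from arbitrary $x_0,\hat u_0$ and from $\sigma_0=0$, the algorithm of [1] is

$$u_{k-1}=\hat u_{k-1}+\alpha_kw_k,\qquad \tilde u_k=\hat u_{k-1}-a_kz_kw_k,\qquad a_k=\kappa\gamma_k/\alpha_k, \tag{3}$$

$$(\hat u_k,\sigma_k)=\begin{cases}(\tilde u_k,\ \sigma_{k-1})&\text{if }\|\tilde u_k\|\le M_{\sigma_{k-1}},\\ (u^0,\ \sigma_{k-1}+1)&\text{otherwise.}\end{cases} \tag{4}$$

The second case is called a *truncation*. The update uses a one-point gradient estimate of the kind studied in [11, 12]. The reset point is required to satisfy

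$$\|u^0\|<c_0\quad\text{and}\quad V(u^0)<\inf_{\|u\|=c_0}V(u)\qquad\text{for some }c_0>0. \tag{5}$$

Let $\mathscr F_k=\sigma(x_0,\hat u_0,e_i,w_i:i\le k)$.

**Condition 1.** Either every $w_k$ is uniform on the unit sphere and $\kappa=m$, or every $w_k$ is $\mathcal N(0,I)$ and $\kappa=1$. Each $w_k$ is independent of $\mathscr F_{k-1}$.

In both cases $\mathrm Ew_k=0$ and $\kappa\,\mathrm E[w_kw_k^\top]=I$.

**Condition 2.** We have $\gamma_k=1/k$ and $\alpha_k=\alpha_0k^{-\alpha}$, with $\alpha_0>0$ and $0<\alpha<1/(1+\mu)$. Moreover, $M_k\to\infty$ and $M_k=O(k^{1/(1+\mu)})$.

For a positive integer $N$, which we suppress in the notation, put

$$t_k=\sum_{i=1}^k\gamma_i,\qquad \chi_i=1_{\{\|\hat u_{i-1}\|\le N\}},\qquad S(t)=\sum_{i:\,t_i\le t}\chi_ia_ie_iw_i .$$

**Condition 3.** Almost surely, for all sufficiently large $N$ and every convergent subsequence $\{\hat u_{n_k}\}$,

$$\limsup_{k\to\infty}\|S(t_{n_k}+T)-S(t_{n_k})\|=o(T)\qquad\text{as }T\downarrow0 .$$

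**Remark 1.** Condition 3 is [1, Condition 4] with the index shifted by one. Both choices of bounds in [1], namely $k^{1/(1+\mu)}$ and $\ln k$ (with $\ln0=-\infty$), satisfy Condition 2. We have made explicit two conventions used in the proof of [1, Lemma A.1]: that $\alpha>0$, and that $w_k$ is independent of $\mathscr F_{k-1}$. Thus [1, Theorem 1] asserts (2), for those bounds, under Assumptions 1–3, Conditions 1–3 and (5).

### 3.2. *Holding the input*

We also allow the input $u_{k-1}$ to be held for a deterministic number $L_k\ge1$ of sampling periods, with one measurement at the end. If states and measurements are indexed by iterations, the state equation becomes

$$x_k=A_kx_{k-1}+B_kJ(u_{k-1}),\qquad A_k=A^{L_k},\qquad B_k=\sum_{0\le j<L_k}A^jB. \tag{6}$$

We assume that $L_k\to L\in\{1,2,\dots,\infty\}$ and define

$$H=\lim_{k\to\infty}CB_k=\sum_{0\le j<L}CA^jB,\qquad F=HJ. \tag{7}$$

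The algorithm of [1] is the case $L_k\equiv1$, where $F=CBJ$. If $L=\infty$, then $F=Q$.

## 4. Convergence Analysis

The function that the algorithm descends is $F$. The reason is that the term $A_kx_{k-1}$ in (6) is determined before $w_k$ is drawn, so its product with $w_k$ has conditional mean zero.

**Theorem 1.** *Let Assumptions 1 and 2 and Conditions 1–3 hold, with $\alpha<1/2$, and let $F$ be given by (7). Suppose that a set $U\subset\mathbb R^m$ and a $C^1$ function $V$ satisfy*

$$\nabla V(u)^\top\nabla F(u)>0\qquad\text{for all }u\notin U,$$

*that $V(U)$ has empty interior, and that (5) holds for this $V$. Then, almost surely, the algorithm (3)–(4) applied to (6) makes finitely many truncations and $d(\hat u_k,U)\to0$.*

**Proof.** For a subsequence $\hat u_{n_k}\to\bar u$ and $T>0$, let

$$p_k(T)=\max\{j:t_j\le t_{n_k}+T\}.$$

This index exceeds $n_k$ for large $k$. Lemma A.3 shows that, on almost every path, every such subsequence has two properties.

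**(a)** Given $\varepsilon>0$, for every sufficiently small $T>0$ and all large $k$, each step $i$ with $n_k<i\le p_k(T)$ is untruncated and satisfies $\|\hat u_i-\bar u\|\le\varepsilon$. In particular, $\hat u_{n_k+1}=\tilde u_{n_k+1}$ for large $k$, and these points tend to $\bar u$.

**(b)** $\limsup_k\|\hat u_{p_k(T)}-\bar u+T\nabla F(\bar u)\|=o(T)$ as $T\downarrow0$.

Fix such a path. If $\bar u\notin U$, then (b) and the differentiability of $V$ give, for all small $T>0$,

$$\limsup_kV(\hat u_{p_k(T)})\le V(\bar u)-T\nabla V(\bar u)^\top\nabla F(\bar u)+o(T)<V(\bar u). \tag{8}$$

*Step 1: no repeated upcrossings in a bounded set.* Let $\lambda<\nu$. We claim that there are no indices $q_k>n_k\to\infty$ such that $V(\hat u_{n_k})\le\lambda$, $V(\hat u_{q_k})\ge\nu$, and the points $\hat u_i$ with $n_k\le i<q_k$ are bounded uniformly in $k$.

Suppose there are. Increase $\lambda$, keeping it below $\nu$, so that $\lambda\notin V(U)$. Replace $n_k$ by the last index before $q_k$ at which $V\le\lambda$, and pass to a subsequence with $\hat u_{n_k}\to\bar u$. Since $V(\hat u_{n_k})\le\lambda<V(\hat u_{n_k+1})$, property (a) gives $V(\bar u)=\lambda$. Hence $\bar u\notin U$.

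By (a) again, for small $T$ and large $k$ we have $V(\hat u_i)<\nu$ for $n_k<i\le p_k(T)$. Therefore $n_k<p_k(T)<q_k$, and so $V(\hat u_{p_k(T)})>\lambda$. This contradicts (8).

*Step 2: the truncations stop.* Suppose they occur at infinitely many times $n_1<n_2<\cdots$. Then $\hat u_{n_k}=u^0$ and $M_{\sigma_i}\to\infty$. For large $k$ there is thus a first index $q_k\in(n_k,n_{k+1}]$ with $\|\tilde u_{q_k}\|>c_0$, and $\|\hat u_i\|\le c_0$ for $n_k\le i<q_k$.

Pass to a subsequence with $\hat u_{q_k-1}\to\bar u$. By (a), $\hat u_{q_k}=\tilde u_{q_k}\to\bar u$, so $\|\bar u\|=c_0$. Now (5) gives $V(\hat u_{q_k})\to V(\bar u)>V(u^0)=V(\hat u_{n_k})$, contrary to Step 1.

*Step 3: convergence.* By Step 2, $\{\hat u_k\}$ is bounded. By Step 1, $V(\hat u_k)$ converges. Its limit equals $V(\bar u)$ for every limit point $\bar u$ of $\{\hat u_k\}$, so (8) excludes $\bar u\notin U$. Hence $d(\hat u_k,U)\to0$. □

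**Corollary 2.** *Let Assumptions 1–3, Conditions 1–3 and (5) hold, with $\alpha<1/2$. Then (2) holds in each of the following cases:*

1. *$L_k\equiv1$, and $CB=\theta G$ for some $\theta>0$;*
2. *$L_k\to\infty$.*

**Proof.** In both cases $F$ is a positive multiple of $Q$. The set $U^*$ is closed and nonempty, so Assumption 3 gives $\nabla V^\top\nabla F>0$ outside $U^*$. Apply Theorem 1 with $U=U^*$. □

**Remark 2.** The restriction $\alpha<1/2$ is automatic when $\mu\ge1$. The gain condition in case 1 is automatic when the state is scalar, since then $CB=(1-A)G$. Case 2 requires no knowledge of the plant. For example, $L_k=\lceil\ln(k+1)\rceil$ uses $O(k\ln k)$ sampling periods for $k$ iterations.

## 5. Counterexamples

Throughout this section $L_k\equiv1$, $m=1$, $x_0=0$ and $e_k=0$, so Condition 3 holds. The truncation bounds are those of [1].

### 5.1. *Convergence to a nonstationary point*

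Take

$$A=\begin{bmatrix}0&0\\0&1/2\end{bmatrix},\qquad B=I,\qquad C=[1,\ 1],\qquad J(u)=\begin{bmatrix}u^2\\(u-6)^2\end{bmatrix},$$

with $\mu=2$, $\alpha=1/4$, $u^0=0$, $c_0=10$ and either dither. Then $G=[1,\ 2]$ and $CB=[1,\ 1]$, so

$$Q(u)=3(u-4)^2+24,\qquad F(u)=2(u-3)^2+18 .$$

Every hypothesis of [1, Theorem 1] holds, with $U^*=\{4\}$ and $V(u)=(u-4)^2$. But Theorem 1 above, with $U=\{3\}$ and $V(u)=(u-3)^2$, shows that $\hat u_k\to3$ almost surely. This disproves [1, Theorem 1]. Since $Q$ is strictly convex, it also disproves [1, Corollary 3].

**Remark 3.** The gap is in [1, Lemma A.4]. Formula (A.8) there requires $\|x_{i+1}-x_i\|/\alpha_{i+1}\to0$, but the argument that follows treats only the numerator. A fresh dither generally moves the state by an amount of order $\alpha_{i+1}$. The scalar-state Hammerstein simulations in [1] cannot reveal this, by Remark 2. The two-state Hammerstein simulation there has $CB=[2,\ 1]$ and $G=[1.2,\ 1.6]$, which are not proportional.

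### 5.2. *Necessity of the two restrictions*

In the next two proofs the dither is spherical, so $w_k=\pm1$ and $\kappa=1$. We take $\hat u_0=u^0=1$ and put

$$\varphi(u)=\frac{u^2}{1+u^2},\qquad D_k=\frac{\varphi(\hat u_{k-1}+\alpha_k)-\varphi(\hat u_{k-1}-\alpha_k)}{2\alpha_k}.$$

Then $\mathrm E[a_k\varphi(u_{k-1})w_k\mid\mathscr F_{k-1}]=\gamma_kD_k$. If $Q$ is a positive multiple of $\varphi$ plus a constant, then $U^*=\{0\}$, and Assumption 3 and (5) hold with $V(u)=u^2$ and $c_0=2$.

**Proposition 3.** *Let $A$ be stable and $G\ne0$, and suppose that $CB$ is not a positive multiple of $G$. For every $\alpha\in(0,1/2)$ there is a cost $J$ for which all hypotheses of [1, Theorem 1] hold and (2) fails.*

**Proof.** There is $b\in\mathbb R^l$ with $Gb=1$ and $CBb\le0$. Indeed, either $CB$ and $G$ are linearly independent, or $CB=\theta G$ with $\theta\le0$. Take $J=\varepsilon\varphi b$ with $\varepsilon>0$, and $\mu=1$. Then $Q=\varepsilon\varphi$, and $|y_k|\le K\varepsilon$ for a constant $K$ independent of $\varepsilon$. By (1),

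$$a_ky_kw_k=\varepsilon(CBb)\gamma_kD_k+W_k-W_{k-1},$$

where $W$ is a martingale with $W_0=0$ and $\mathrm EW_k^2\le K^2\varepsilon^2\sum_ia_i^2<\infty$. For small $\varepsilon$, Doob's maximal inequality shows that $\sup_k|W_k|\le1/4$ with probability at least $1/2$.

On this event, $\hat u_k\ge1/2$ for all $k$, by induction. Let $r\le k$ be the last truncation time, or $0$ if there is none. The induction hypothesis gives $D_i\ge0$ for $i\le k$, and hence $\hat u_k\ge1-(W_k-W_r)\ge1/2$. □

**Proposition 4.** *Let $0<\mu<1$ and $1/2\le\alpha<1/(1+\mu)$. For $A=0$, $B=C=1$ and $J=1+\varphi$, all hypotheses of [1, Theorem 1] hold and $CB=G$, but (2) fails.*

**Proof.** Suppose that $\hat u_k\to0$ almost surely. Since $u^0=1$, the truncations stop. With all sums taken over $n<k\le2n$, put $X_n=\sum a_kw_k$ and $s_n^2=\sum a_k^2\ge1/(2\alpha_0^2)$. Almost surely, for large $n$,

$$X_n=\hat u_n-\hat u_{2n}-\sum\gamma_kD_k-\sum\big[a_k\varphi(u_{k-1})w_k-\gamma_kD_k\big].$$

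The first three terms on the right tend to zero almost surely, because $D_k\to\varphi'(0)=0$. The last sum has mean zero and variance at most $\sum a_k^2\,\mathrm E\varphi(u_{k-1})^2$, which is $o(s_n^2)$ by dominated convergence. Thus $X_n/s_n\to0$ in probability. This is impossible, since $X_n/s_n$ has second moment $1$ and fourth moment at most $3$. □

## 6. Concluding Remarks

With a fresh independent dither at each sample, the algorithm of [1] follows the gradient of $CBJ$. For a stable plant with $G\ne0$ and for $0<\alpha<1/2$, the assertion of [1, Theorem 1] holds for all admissible data exactly when $CB$ is a positive multiple of $G$. When $G=0$ it is trivial, since $U^*=\mathbb R^m$. Holding times that tend to infinity remove the gain condition. We have not addressed convergence rates or the avoidance of saddle points.

## Appendix A. Noise Analysis

Throughout, Assumptions 1 and 2 and Conditions 1–3 hold, and $\alpha<1/2$. The letter $K$ denotes deterministic constants that may depend on $N$. By Assumption 2, the matrices $B_i$ are bounded, and there is $\rho\in(0,1)$ such that

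$$\|A_i\cdots A_{n+1}\|\le K\rho^{\,i-n}\qquad(i>n). \tag{A.1}$$

**Lemma A.1.** *Almost surely, for every $N$,*

$$\sum_{i=n+1}^{j}\big[a_iy_iw_i-\gamma_i\nabla F(\hat u_{i-1})\big]\longrightarrow0\qquad\text{as }n\to\infty,$$

*uniformly over those $j\ge n$ for which $t_j-t_n\le1$ and $\chi_i=1$ for $n<i\le j$.*

**Proof.** Run a copy of the linear block whose input is switched off when $\|\hat u_{i-1}\|>N$:

$$\bar x_0=0,\qquad \bar x_i=A_i\bar x_{i-1}+\chi_iB_iJ(u_{i-1}),\qquad Y_i=\kappa(C\bar x_i)w_i/\alpha_i .$$

Since $\chi_i\|J(u_{i-1})\|\le K(1+\|w_i\|)^\mu$, Minkowski's inequality and (A.1) give $\sup_i\mathrm E\|\bar x_i\|^4<\infty$. Hence $\mathrm E\|Y_i\|^2\le K/\alpha_i^2$. With $\bar Y_i=\mathrm E[Y_i\mid\mathscr F_{i-1}]$, the sum in the lemma equals

$$\sum\gamma_i(Y_i-\bar Y_i)+\sum\gamma_i\big(\bar Y_i-\chi_i\nabla F(\hat u_{i-1})\big)+\sum a_iC(x_i-\bar x_i)\,w_i . \tag{A.2}$$

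*First sum.* Because $\alpha<1/2$, we have $\sum_i\gamma_i^2/\alpha_i^2<\infty$. The martingale series $\sum_i\gamma_i(Y_i-\bar Y_i)$ is therefore bounded in $L^2$ and converges almost surely. Its tails tend to zero uniformly in $j$.

*Second sum.* Let $J'$ be the Jacobian of $J$, and put

$$r_i(w)=\alpha_i^{-1}\sup_{\|u\|\le N}\|J(u+\alpha_iw)-J(u)-\alpha_iJ'(u)w\| .$$

Since $J$ is $C^1$, $r_i(w)\to0$ for each $w$. Moreover, $r_i(w)\le K(1+\|w\|)^{1+\mu}$. For $\alpha_i\|w\|\le1$ this follows from the mean value inequality. Otherwise it follows from $\alpha_i^{-1}<\|w\|$ and the growth bound on $J$. By dominated convergence, $\mathrm E[r_i(w_1)\|w_1\|]\to0$.

Now expand $J(\hat u_{i-1}+\alpha_iw_i)$ to first order in $Y_i$. The terms containing $A_i\bar x_{i-1}$ and $J(\hat u_{i-1})$ have conditional mean zero. Using $\kappa\,\mathrm E[w_iw_i^\top]=I$ and $CB_i\to H$, we obtain

$$\bar Y_i=\chi_i\big(CB_iJ'(\hat u_{i-1})\big)^\top+o(1)=\chi_i\nabla F(\hat u_{i-1})+o(1).$$

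Since $t_j-t_n\le1$, the second sum tends to zero uniformly in $j$.

*Third sum.* By the Borel–Cantelli lemma, $\|w_i\|=O(\ln i)$ almost surely. Since $\sigma_i\le i$, Condition 2 gives $\|u_i\|=O(i^{1/(1+\mu)})$. Assumption 1 and (A.1) then give $\|x_n\|+\|\bar x_n\|=O(n^{\mu/(1+\mu)})$.

For $n<i\le j$ the two linear blocks receive the same input, so $x_i-\bar x_i=A_i\cdots A_{n+1}(x_n-\bar x_n)$. The third sum is therefore

$$O\Big(n^{\mu/(1+\mu)}\sum_{i>n}i^{\alpha-1}(\ln i)\,\rho^{\,i-n}\Big)=O\big(n^{\alpha-1/(1+\mu)}\ln n\big)\longrightarrow0 .\qquad\square$$

Condition 3 controls the noise only at the end of a time window, whereas the usual SAAWET condition also controls intermediate sums (see, for example, [13, A5]). The next lemma lets us use Condition 3 as it stands. Its integration step adapts a standard argument for the uniform convergence theorem for slowly varying functions [14, Section 1.2].

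**Lemma A.2.** *Fix a path and an $N$ for which Condition 3 holds. If $\hat u_{n_k}$ converges, $j_k\ge n_k$ and $t_{j_k}-t_{n_k}\to0$, then $S(t_{j_k})-S(t_{n_k})\to0$.*

**Proof.** Suppose that $\|S(t_{j_k})-S(t_{n_k})\|\ge\varepsilon>0$ along a subsequence. Let $q_k$ be the first index $q\ge j_k$ with $\|\hat u_q\|\le N$, and put $t_{q_k}=\infty$ if there is none. Then $S$ is constant from $t_{j_k}$ to $t_{q_k}$, endpoints included when finite. Pass to a subsequence on which $\delta_k=t_{q_k}-t_{n_k}$ tends to some $\delta\in[0,\infty]$.

If $\delta>0$, then for each $T\in(0,\delta)$ we have $S(t_{n_k}+T)=S(t_{j_k})$ for large $k$. This contradicts Condition 3.

If $\delta=0$, we may assume that $\hat u_{q_k}$ also converges. Put $f_n(T)=\min\{\varepsilon,\|S(t_n+T)-S(t_n)\|\}$. The triangle inequality gives $f_{n_k}(T+\delta_k)+f_{q_k}(T)\ge\varepsilon$ for all $T\ge0$. Integrate over $T\in[0,h]$. Fatou's lemma for uniformly bounded functions and Condition 3 yield

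$$\varepsilon h\le\limsup_k\int_0^{2h}(f_{n_k}+f_{q_k})\,\mathrm dT\le\int_0^{2h}\limsup_k\,(f_{n_k}+f_{q_k})\,\mathrm dT=o(h^2).$$

This is false for small $h>0$. □

**Lemma A.3.** *Almost surely, every subsequence $\hat u_{n_k}\to\bar u$ has properties (a) and (b) of Section 4.*

**Proof.** Fix a path on which Lemma A.1 and Condition 3 hold, a sufficiently large $N\ge\|\bar u\|+1$, and $\varepsilon\in(0,1)$. For large $i$, no trial point with $\|\tilde u_i\|\le N$ is truncated, because either the truncations stop or $M_{\sigma_i}\to\infty$.

Let $j_k\le\infty$ be the first index $j>n_k$ with $\|\tilde u_j-\bar u\|>\varepsilon$. For large $k$, no truncation occurs strictly between $n_k$ and $j_k$, and $\|\hat u_i-\bar u\|\le\varepsilon$ for $n_k\le i<j_k$. Summing (3) and applying Lemma A.1 gives

$$\tilde u_j-\hat u_{n_k}=-\sum_{i=n_k+1}^{j}\gamma_i\nabla F(\hat u_{i-1})-\big[S(t_j)-S(t_{n_k})\big]+o(1) \tag{A.3}$$

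as $k\to\infty$, uniformly over $n_k<j\le j_k$ with $t_j-t_{n_k}\le1$.

Suppose that $t_{j_k}-t_{n_k}\to0$ along a subsequence. At $j=j_k$, the right side of (A.3) then tends to zero by Lemma A.2, while the left side has norm at least $\varepsilon-o(1)$. This contradiction shows that $\liminf_k(t_{j_k}-t_{n_k})>0$. Hence $p_k(T)<j_k$ for small $T$ and large $k$, which proves (a).

For such $T$, take $j=p_k(T)$ in (A.3). Since $t_j-t_{n_k}\to T$, Condition 3 gives

$$\limsup_k\|\hat u_{p_k(T)}-\bar u+T\nabla F(\bar u)\|\le T\max_{\|u-\bar u\|\le\varepsilon}\|\nabla F(u)-\nabla F(\bar u)\|+o(T).$$

Divide by $T$, let $T\downarrow0$, and then let $\varepsilon\downarrow0$. This proves (b). □
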